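\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks,citecolor=black,urlcolor=black,linkcolor=black]{hyperref}

\newcommand{\IP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ot}{\overline{t}}
\newcommand{\hatphi}{\widehat{\phi}}
\newcommand{\Bin}{\mathrm{Binomial}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Rank Comparison Proof of Error Control in\\
Hierarchical Neyman-Pearson Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When disease categories are ordered by severity, the costliest mistakes place
a patient in too mild a category. The hierarchical Neyman-Pearson (H-NP)
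method of Wang, Wang, Li and Tong limits the rate of such mistakes with high
probability. Its main theorem concerns a threshold that switches between two
order statistics according to the data, and the original proof conditions on
which one is chosen. We give a short proof of the full theorem that needs no
such conditioning. One inequality between binomial tails shows that the chosen
rank never exceeds a fixed integer, so a single binomial count controls both
order statistics. The only result we quote is Hoeffding's inequality for a
binomial variable. The argument avoids a conditional estimate in the original
proof that is false in general, and it also applies to a simpler threshold
that is never smaller.
\end{abstract}

\section{Introduction}

A classifier for disease severity should rarely tell a severely ill patient
that the illness is mild. Motivated by COVID-19 patient data, \citet{wang2024}
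formalized this requirement as hierarchical Neyman-Pearson (H-NP)
classification. Classes are listed from most to least severe. The probability
of sending a member of class $i$ to a later class, called the $i$-th
under-classification error, must stay below a level $\alpha_i$ except on a set
of training samples of probability at most $\delta_i$.

Their Theorem~1 says how large the $i$-th score threshold may be, given the
earlier ones. The bound has two branches. If enough held-out observations are
left unassigned by the earlier thresholds, it is an order statistic of those
observations alone, with a random rank $k_i'$ computed from adjusted levels.
Otherwise it is an order statistic of the whole held-out sample, with a fixed
rank $k_i$. The difficulty is that one sample determines both the branch and
the order statistic. Conditioning on the branch changes the law of the sample,
while adding separate bounds for the branches gives $2\delta_i$ in place of
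$\delta_i$.

In this paper, we remove the difficulty by showing that $k_i'\le k_i$ whenever
$k_i'$ is used. Either branch is then safe as soon as $k_i$ observations fall
in one fixed set of probability at least $\alpha_i$, and $k_i$ is defined so
that this happens with probability at least $1-\delta_i$. Two short reviews
place this argument in context.

\subsection{Neyman-Pearson classification and the existing proof}

The Neyman-Pearson (NP) approach to binary classification constrains one error
and minimizes the other \citep{cannon2002,scott2005}. The umbrella algorithm
of \citet{tong2018} meets the constraint with high probability by using an
order statistic of held-out scores as the threshold, and \citet{wang2024}
extended it to ordered classes. The software paper of \citet{yang2026}
restates their theorem and implements the same two-branch bound. We know of no
proof other than the original one, for which we refer to Supplementary
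Sections~B.1 and~B.2 of the arXiv version of \citet{wang2024}.

That proof begins with an order statistic bound derived from an incomplete
beta integral. For the first branch, it carries out a multinomial calculation
given the number of unassigned observations, uses monotonicity of the branch
condition to compare two conditional expectations, and applies Hoeffding's
inequality under the conditional law. For the second branch, it applies the
order statistic bound conditionally on that branch being taken. None of these
conditional steps appears below. The last of them is in fact invalid
(Supplementary Section~\ref{supp:example}), so our proof also closes a gap.

\subsection{Order statistics and binomial counts}

Comparing an order statistic with a population quantile by counting
observations is the classical method of tolerance limits
\citep{wilks1941,scheffe1945}. It also underlies the guarantees of
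\citet{vovk2012} and \citet{tong2018}, and the exact bound for binary losses in
\citet[Appendix~B]{bates2021}. Our counting step is this standard argument,
written out in full. What we add is the comparison $k_i'\le k_i$, which lets
it cover the two-branch rule. To prove the comparison, we borrow from
\citet{wang2024} the idea of splitting the error into two factors and bounding
one by Hoeffding's inequality, but we apply it to auxiliary coin tosses rather
than to the data. The conclusion, that the exact binomial rank is at least as
large as the adjusted one, is in the spirit of the optimal confidence limits
of \citet{buehler1957}.

Section~\ref{sec:method} fixes notation and states the comparison and the
theorem. Section~\ref{sec:application} draws a consequence for threshold
selection, and Section~\ref{sec:discussion} discusses scope. Complete proofs
are in Supplementary Section~\ref{supp:proofs}.

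\section{Error control in H-NP classification}\label{sec:method}

\subsection{The classifier and its under-classification errors}

We use the setting of \citet{wang2024}. Write $[n]=\{1,\ldots,n\}$. There are
$\cI\ge2$ classes, and $P_i$ is the law of the feature vector $X$ in class
$i$. Given real-valued measurable scores $T_1,\ldots,T_{\cI-1}$ and thresholds
$t_1,\ldots,t_{\cI-1}$, the classifier $\hatphi$ returns the first $j$ with
$T_j(X)\ge t_j$, or $\cI$ if there is none. For $i\in[\cI-1]$, let
\[
A_i=\{x: T_j(x)<t_j \text{ for all } j<i\}
\]
be the set left unassigned by the earlier thresholds. The $i$-th
under-classification error is
\begin{equation}\label{eq:error}
R_{i\star}(\hatphi)=P_i\bigl(\hatphi(X)>i\bigr)
=P_i\bigl(X\in A_i,\ T_i(X)<t_i\bigr)\,.
\end{equation}

The threshold $t_i$ is chosen from a held-out sample $\cS_{it}$ of $n_i$
independent draws from $P_i$. As in the original theorem, the scores and
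$t_1,\ldots,t_{i-1}$ are regarded as fixed; they may come from any data
independent of $\cS_{it}$. Define the lists
\[
\cT_i=\bigl(T_i(X): X\in\cS_{it}\bigr)\quad\text{and}\quad
\cT_i'=\bigl(T_i(X): X\in\cS_{it},\ X\in A_i\bigr)\,,
\]
with repeated values kept. Their lengths are $n_i$ and $n_i'$, and their
$k$-th smallest entries are $t_{i(k)}$ and $t'_{i(k)}$.

\subsection{High probability control by comparing ranks}

Ranks are selected using the lower binomial tail
\[
v(k,n,a)=\IP\bigl(\Bin(n,a)<k\bigr)
=\sum_{j=0}^{k-1}\binom{n}{j}a^j(1-a)^{n-j}\,.
\]
This is the probability that fewer than $k$ of $n$ independent uniform
variables on $[0,1]$ lie in $[0,a]$, so it is nonincreasing in both $n$ and
$a$. We will also use the inequality of \citet{hoeffding1963} in the form
\begin{equation}\label{eq:hoeffding}
\IP\bigl(\Bin(n,p)\le n(p-c)\bigr)\le e^{-2nc^2}
\quad\text{for } p\in[0,1],\ c>0\,.
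\end{equation}
Our starting point is a numerical inequality that involves neither scores nor
data. It is proved in Supplementary Section~\ref{supp:prop}.

\begin{proposition}\label{prop:compare}
Let $1\le k\le m\le n$ be integers, let $\alpha\in(0,1)$ and $c>0$, and
suppose that $\alpha'=\alpha/(m/n+c)<1$. Then
\[
v(k,n,\alpha)\le v(k,m,\alpha')+e^{-2nc^2}\,.
\]
\end{proposition}

Thus any rank that meets the tolerance $\delta-e^{-2nc^2}$ for
$(m,\alpha')$ meets the tolerance $\delta$ for $(n,\alpha)$. These are
exactly the adjustments made in the main theorem.

\begin{theorem}[\citealp{wang2024}, Theorem~1]\label{thm:main}
Fix $i\in[\cI-1]$ and $t_1,\ldots,t_{i-1}$. Let $\alpha_i,\delta_i\in(0,1)$,
$n_i\ge\log\delta_i/\log(1-\alpha_i)$ and $c(n_i)>0$. Put
\[
\alpha_i'=\frac{\alpha_i}{n_i'/n_i+c(n_i)}\,,\qquad
\delta_i'=\delta_i-\exp\{-2n_ic^2(n_i)\}\,,
\]
and
\begin{equation}\label{eq:threshold}
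\ot_i=\begin{cases}
t'_{i(k_i')}\,, & \text{if } \alpha_i'<1 \text{ and }
n_i'\ge\log\delta_i'/\log(1-\alpha_i')\,;\\
t_{i(k_i)}\,, & \text{otherwise}\,,
\end{cases}
\end{equation}
where
\begin{align*}
k_i&=\max\{k\in[n_i]: v(k,n_i,\alpha_i)\le\delta_i\}\,,\\
k_i'&=\max\{k\in[n_i']: v(k,n_i',\alpha_i')\le\delta_i'\}\,.
\end{align*}
Then
\begin{equation}\label{eq:control}
\IP\bigl(R_{i\star}(\hatphi)>\alpha_i \text{ for some } t_i\le\ot_i\bigr)
\le v(k_i,n_i,\alpha_i)\le\delta_i\,.
\end{equation}
\end{theorem}

In particular, $\IP(R_{i\star}(\hatphi)>\alpha_i)\le\delta_i$ for every choice
of $t_i\le\ot_i$, which is the original conclusion. The middle term of
Eq~\eqref{eq:control} is a by-product of our proof, given in Supplementary
Section~\ref{supp:thm}.

\begin{remark}
\leavevmode
\begin{enumerate}[label=\alph*)]
\item The condition on $n_i$ is the minimum sample size of \citet{wang2024}.
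It says that $v(1,n_i,\alpha_i)\le\delta_i$, so $k_i$ exists. Likewise, the
condition for the first branch ensures that $n_i'\ge1$ and that $k_i'$ exists.
If $\delta_i'\le0$, that condition is read as false.
\item The scores may have arbitrary distributions, including ties. The
original statement takes the margin $c(n)$ to be $\mathcal{O}(1/\sqrt n)$, but
any positive margin works.
\end{enumerate}
\end{remark}

\section{Application to threshold selection}\label{sec:application}

The proof uses only that $\ot_i$ is an order statistic of $\cT_i$ or $\cT_i'$
of rank at most $k_i$. It is therefore natural to use the unadjusted rank in
the shorter list.

\begin{corollary}\label{cor:direct}
In the setting of Theorem~\ref{thm:main}, let $t_i^*=t'_{i(k_i)}$ if
$n_i'\ge k_i$, and $t_i^*=+\infty$ otherwise. Then $\ot_i\le t_i^*$ for every
sample, and Eq~\eqref{eq:control} holds with $t_i^*$ in place of $\ot_i$.
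\end{corollary}

The proof is in Supplementary Section~\ref{supp:cor}. The bound $t_i^*$ is the
threshold of \citet{tong2018} for the score that equals $T_i$ on $A_i$ and
$+\infty$ elsewhere, so its validity is an instance of known results. The new
information is that it is at least $\ot_i$ for every choice of $c(n)$. With
three classes and a given $t_1$, replacing $\ot_2$ by $t_2^*$ keeps the
guarantee, removes a tuning parameter, and cannot increase the error
$P_3(\hatphi(X)=2)$.

\section{Discussion}\label{sec:discussion}

The two branches of the H-NP bound can share one tolerance because their
failures lie inside the same binomial event. The rule for switching between
them matters only in that it makes $k_i'$ well defined. Any other switching
rule with this property, however it depends on the data, has the same
guarantee by the same proof.

Like the original theorem, our result takes the earlier thresholds as given.
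It covers sequential selection in which $t_1,\ldots,t_{i-1}$ are chosen
without looking at $\cS_{it}$. The full umbrella algorithm also searches a
grid of earlier thresholds, and the winning grid point can depend on
$\cS_{it}$ through $\ot_i$. Theorem~\ref{thm:main} applies to each candidate
separately, and we make no claim about the effect of that further selection.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Materials}

\section{Proofs}\label{supp:proofs}

\subsection{Proof of Proposition~\ref{prop:compare}}\label{supp:prop}

Put $p=m/n+c$, so that $\alpha=p\alpha'$ and $m=n(p-c)$. If $p\ge1$, then
$\alpha\ge\alpha'$ and $n\ge m$, and monotonicity of $v$ gives the claim.

If $p<1$, toss $n$ independent coins with success probability $p$. For each of
the $L$ successes, toss a further independent coin with success probability
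$\alpha'$, and let $Z$ count the successes in this second round. Then
$Z\sim\Bin(n,\alpha)$, while $Z\sim\Bin(L,\alpha')$ given $L$. By monotonicity
of $v$ and Eq~\eqref{eq:hoeffding},
\[
v(k,n,\alpha)=\IP(Z<k)\le\IP(Z<k,\ L\ge m)+\IP(L<m)
\le v(k,m,\alpha')+e^{-2nc^2}\,,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{supp:thm}

For any sample on which the first branch of Eq~\eqref{eq:threshold} is taken,
Proposition~\ref{prop:compare} applied to the integers $k_i'\le n_i'\le n_i$
gives
\[
v(k_i',n_i,\alpha_i)\le\delta_i'+\exp\{-2n_ic^2(n_i)\}=\delta_i\,,
\]
so $k_i'\le k_i$ by maximality of $k_i$. Hence $\ot_i$ is always an order
statistic of $\cT_i$ or $\cT_i'$ of rank at most $k_i$.

If $P_i(A_i)\le\alpha_i$, the error in Eq~\eqref{eq:error} never exceeds
$\alpha_i$ and we are done. Otherwise, the nondecreasing right-continuous
function $G(s)=P_i(X\in A_i,\ T_i(X)\le s)$ has limits $0$ and
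$P_i(A_i)>\alpha_i$. Thus $q=\min\{s:G(s)\ge\alpha_i\}$ exists, and
\begin{equation}\label{eq:quantile}
P_i\bigl(X\in A_i,\ T_i(X)<q\bigr)\le\alpha_i\le G(q)\,.
\end{equation}
Let $M$ count the observations $X\in\cS_{it}$ with $X\in A_i$ and
$T_i(X)\le q$. Since $A_i$ and $q$ are nonrandom, $M\sim\Bin(n_i,G(q))$.

If $M\ge k_i$, both $\cT_i$ and $\cT_i'$ have at least $k_i$ entries that are
at most $q$, so $\ot_i\le q$. By Eq~\eqref{eq:error} and~\eqref{eq:quantile},
every $t_i\le\ot_i$ then gives $R_{i\star}(\hatphi)\le\alpha_i$. The
probability in Eq~\eqref{eq:control} is therefore at most
\[
\IP(M<k_i)=v\bigl(k_i,n_i,G(q)\bigr)\le v(k_i,n_i,\alpha_i)\le\delta_i\,,
\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:direct}}\label{supp:cor}

If $t_i^*$ is finite, both lists have at least $k_i$ entries that are at most
$t_i^*$, so $\ot_i\le t_i^*$; otherwise this inequality is trivial. In the
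preceding proof, $M\ge k_i$ also implies $t_i^*\le q$, so the same bound holds
for $t_i^*$. \qed

\section{An example on conditioning on the branch}\label{supp:example}

This section is not used in the proofs. Case~2 in Supplementary Section~B.2 of
\citet{wang2024} asserts that the violation probability is at most $\delta_i$
conditionally on the second branch being taken. We show that this conditional
probability can equal one.

Take $i=2$, let $P_2$ be uniform on $[0,1]$, and set $T_1(x)=T_2(x)=x$ and
$t_1=1/2$. Let $n_2=400$, $\alpha_2=\delta_2=0.2$ and $c(n)=2/\sqrt n$. Then
$\alpha_2'=80/(n_2'+40)$, which is below one exactly when $n_2'>40$. In that
case
\[
(1-\alpha_2')^{n_2'}\le e^{-n_2'\alpha_2'}\le e^{-40}<0.2-e^{-4}=\delta_2'\,.
\]
So the second branch is taken exactly on $\{n_2'\le40\}$, an event of positive
probability. A $\Bin(400,0.2)$ variable has mean $80$ and variance $64$, so
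Chebyshev's inequality gives $v(41,400,0.2)\le64/40^2<0.2$, and $k_2\ge41$. On
$\{n_2'\le40\}$, at most $40$ observations lie below $1/2$, and hence
$\ot_2=t_{2(k_2)}\ge1/2$. The choice $t_2=\ot_2$ then gives
$R_{2\star}(\hatphi)=1/2>\alpha_2$ throughout this event. This is consistent
with Theorem~\ref{thm:main}, whose guarantee is unconditional.

\end{document}
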